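# A Short Proof of the Linearization Formulas for the Hellinger–Kantorovich Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cai, Cheng, Schmitzer and Thorpe found explicit logarithmic and exponential maps for the Hellinger–Kantorovich distance. They showed that the norm of the logarithm is the distance, that the logarithm scales linearly along geodesics, and that the exponential map recovers these geodesics. We give a short, self-contained proof under the same hypotheses, including the creation and annihilation of mass. The marginal densities of a plan certify its optimality through a pointwise inequality, and one planar estimate carries this certificate along the geodesic. The same certificate yields the two results from the general theory that the original proof quotes.

## 1. Introduction

### 1.1. Overview

The Hellinger–Kantorovich (HK) distance [3, 4, 7, 8] compares non-negative measures by combining transport with growth. Following the Wasserstein construction of [14], Cai, Cheng, Schmitzer and Thorpe [2] linearized it around an absolutely continuous reference measure $\mu_0$. Their main result consists of Propositions 4.1, 4.7 and 4.8 of [2], together with the construction of geodesics in Proposition 3.14. Theorem 2.5 below contains all four.

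The delicate point is that the logarithm is defined through the optimal plan of a static problem. To evaluate it at an intermediate point $\rho_t$ of a geodesic, one must find the optimal plan between $\mu_0$ and $\rho_t$, its marginal densities, and the singular part of $\rho_t$.

### 1.2. Earlier approaches

The proof in [2] quotes the equality of the static and dynamic problems and the Monge structure of optimal plans [8, Theorems 8.18 and 6.6]. It also quotes the geodesics between Dirac measures and the constant speed property of minimizers [3]. To these it adds a separation lemma for the singular parts, a Jensen inequality obtained by disintegration, and an analysis of equality cases. The intermediate plan is identified by evaluating its cost and rebuilding the geodesic from it, a long computation that [2] only sketches.

Sarrazin and Schmitzer [11] simplified the formulas and extended them to manifolds, using the duality theorem and optimality conditions of [8, Theorem 6.3]. Another route lifts measures and geodesics to the cone over the base space [8, Theorem 8.6], as in the recent studies [10, 12, 13] of the tangent structure. Applied to the present statement, it requires the metric theory on the cone and a translation between cone plans and soft-marginal plans. Closest in spirit to our argument is the work of Liero, Mielke and Savaré [9], who construct the transport-growth flow of a geodesic from a regularity theory for the Hamilton–Jacobi equation.

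### 1.3. Contribution and outline

We verify optimality of the intermediate plan pointwise. Its first marginal is the linear interpolation between $\mu_0$ and the first marginal of the original plan, and the required inequality is the single estimate (3.6). This estimate also gives the second marginal density and the singular part. We use no cone formulation, duality theorem, disintegration or equality analysis. We need neither the optimality of Dirac geodesics nor the triangle inequality for HK.

Section 2 states the theorem and Section 3 proves it. Section 4 derives the two results that [2] imports from [8], so that no theorem on optimal transport is assumed. A reader who is content to quote them, as [2] does, can skip that section.

Several ingredients are known. The criterion in Lemma 3.1 is from [8, Theorem 6.3], and we give a direct proof. Its use for simplifying the logarithm is due to [11]. The description of particles by segments in $\mathbb C$ appears in [2, 3, 8]. The function $b_t$ below is a form of the Hopf–Lax formula of [8, Section 8.4], where subsolutions are also used to bound the action. Section 4.1 follows the classical argument of [6], with a truncation as in [1, Section 6.2]. The new step is the elementary proof of Lemma 3.2, an unbalanced counterpart of the fact that $d^2/2$-concave functions form a star-shaped set [5].

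### 1.4. Preliminaries and notation

- $\Omega\subset\mathbb R^d$ is compact and convex with non-empty interior, and $\mathcal L$ is the Lebesgue measure.
- $\mathcal M_+(X)$ denotes the finite non-negative Borel measures on $X$. We write $\|\mu\|$ for the mass of $\mu$ and $\mu\llcorner S$ for its restriction to $S$.
- A *plan* is an element of $\mathcal M_+(\Omega^2)$. The coordinates on $\Omega^2$ are $(x,y)$, with projections $\mathrm P_0,\mathrm P_1$.
- For $x,y\in\mathbb R^d$ we set $k(x,y):=\cos(\min\{\|x-y\|,\pi/2\})$. This function is 1-Lipschitz in each variable and smooth where it is positive. Its square is $C^1$, with $\|\nabla_y k^2\|^2=4k^2(1-k^2)$.
- We use the conventions $h/\|h\|=0$ for $h=0$, and $\sup\emptyset=0$.

## 2. Hellinger–Kantorovich distance and its linearization

### 2.1. Dynamic and static formulations

Throughout, $\mu_0,\mu_1\in\mathcal M_+(\Omega)$.

**Definition 2.1 (Benamou–Brenier-type formulation).** Let $\mathcal{CES}(\mu_0,\mu_1)$ be the set of triples $(\rho,\omega,\zeta)$ of finite measures on $[0,1]\times\Omega$, with values in $\mathbb R$, $\mathbb R^d$ and $\mathbb R$, such that

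$$\int\partial_t\chi\,d\rho+\int\nabla\chi\cdot d\omega+\int\chi\,d\zeta=\int\chi(1,\cdot)\,d\mu_1-\int\chi(0,\cdot)\,d\mu_0 \tag{2.1}$$

for all $\chi\in C^1([0,1]\times\Omega)$. The action of a triple is

$$J_{\rm HK}(\rho,\omega,\zeta):=\int\Big(\big\|\tfrac{d\omega}{d\rho}\big\|^2+\tfrac14\big(\tfrac{d\zeta}{d\rho}\big)^2\Big)d\rho$$

if $\rho\ge0$ and $\omega,\zeta\ll\rho$, and $+\infty$ otherwise. Its infimum over $\mathcal{CES}(\mu_0,\mu_1)$ is $\mathrm{HK}(\mu_0,\mu_1)^2$. As in [2], minimizers are called *constant speed geodesics*.

**Definition 2.2 (Kantorovich-type formulation).** Let $F(s):=s\log s-s+1$. Set $\mathrm{KL}(\nu|\mu):=\int F(\frac{d\nu}{d\mu})\,d\mu$ if $\nu\ll\mu$, and $+\infty$ otherwise. A plan is *optimal* for $(\mu_0,\mu_1)$ if it minimizes the cost

$$J_{\rm SM}(\gamma):=\int-2\log k\,d\gamma+\mathrm{KL}(\mathrm P_{0\sharp}\gamma|\mu_0)+\mathrm{KL}(\mathrm P_{1\sharp}\gamma|\mu_1).$$

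Optimal plans exist by the direct method: $J_{\rm SM}(0)<\infty$, the functional is weak* lower semicontinuous, and its sublevel sets have bounded mass because $F$ is superlinear.

**Proposition 2.3.**

(a) $\mathrm{HK}(\mu_0,\mu_1)^2\ge\min J_{\rm SM}$.

(b) If $\mu_0\ll\mathcal L$, the optimal plan is unique and has the form $\gamma=(\mathrm{id},T)_\sharp\sigma$, where $\sigma=\mathrm P_{0\sharp}\gamma$ and $T:\Omega\to\Omega$ is Borel.

These facts are from [8, Theorems 8.18 and 6.6]. We prove them in Section 4.

### 2.2. The curve induced by an optimal plan

Let $\gamma$ be optimal. Since its cost is finite, there are Borel functions $a,b:\Omega\to[0,\infty)$ with

$$\mathrm P_{0\sharp}\gamma=a^2\mu_0,\qquad \mathrm P_{1\sharp}\gamma=b^2\mu_1. \tag{2.2}$$

On $\Omega^2$, $a$ stands for $a(x)$ and $b$ for $b(y)$. Both are positive $\gamma$-a.e. The Lebesgue decompositions $\mu_i=u_i\,\mathrm P_{i\sharp}\gamma+\mu_i^\perp$ are given by

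$$u_0=a^{-2},\qquad u_1=b^{-2},\qquad \mu_0^\perp=\mu_0\llcorner\{a=0\},\qquad \mu_1^\perp=\mu_1\llcorner\{b=0\}.$$

We label the particles of $\mu_0$ by their initial and final positions, with annihilated particles staying in place. Set

$$\lambda:=a^{-2}\gamma+(\mathrm{id},\mathrm{id})_\sharp\mu_0^\perp,\qquad q:=\begin{cases}a/b&\text{if }a>0,\\ 0&\text{if }a=0.\end{cases}$$

Then $q$ is defined $\lambda$-a.e., and

$$\mathrm P_{0\sharp}\lambda=\mu_0,\qquad \mathrm P_{1\sharp}(q^2\lambda)+\mu_1^\perp=\mu_1,\qquad a^2\lambda=\gamma. \tag{2.3}$$

For $\lambda$-a.e. particle, $\theta:=\|y-x\|$ is less than $\pi/2$. Put $n:=(y-x)/\|y-x\|$ and $z:=qe^{i\theta}$. For $t\in[0,1]$ define $q_t\ge0$, $\theta_t\in[0,\theta]$ and $X_t\in\Omega$ by

$$z_t:=1-t+tz=q_te^{i\theta_t},\qquad X_t:=x+\theta_t\,n. \tag{2.4}$$

These are smooth in $t$: either $\operatorname{Re}z_t>0$ on $[0,1]$, or $a=0$, in which case $q_t=1-t$ and $\theta_t=0$. Finally let

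$$\rho_t:=X_{t\sharp}(q_t^2\lambda)+t^2\mu_1^\perp,\qquad \omega_t:=X_{t\sharp}(q_t^2\dot X_t\lambda),\qquad \zeta_t:=X_{t\sharp}(2q_t\dot q_t\lambda)+2t\mu_1^\perp, \tag{2.5}$$

and $(\rho,\omega,\zeta):=(\rho_t,\omega_t,\zeta_t)\otimes dt$. By (2.3), $\rho_0=\mu_0$ and $\rho_1=\mu_1$.

This is the triple of [2, Proposition 3.14]. There, the displacement and the mass of a particle of $\gamma$ are the argument and the squared modulus of $(1-t)\sqrt{u_0}+t\sqrt{u_1}e^{i\theta}=z_t/a$. The second summand of $\lambda$ produces the term $(1-t)^2\mu_0^\perp$.

### 2.3. Logarithmic and exponential map

**Definition 2.4 ([2]).** Let $\mu_0\ll\mathcal L$. With (2.5) built from the unique optimal plan, set

$$\mathrm{Log}(\mu_0;\mu_1):=\Big(v_0,\alpha_0,\sqrt{\mu_1^\perp}\Big),\qquad v_0:=\frac{d\omega_0}{d\mu_0},\qquad\alpha_0:=\frac{d\zeta_0}{d\mu_0}.$$

The square root is formal, with the rule $t\sqrt\nu=\sqrt{t^2\nu}$ for $t\ge0$. For a triple $(v,\alpha,\sqrt\nu)$ with $\alpha\ge-2$, put $w:=1+\frac\alpha2+i\|v\|$, take $\arg w\in[0,\pi/2]$, and set

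$$\mathrm{Exp}(\mu_0;v,\alpha,\sqrt\nu):=\Big(\mathrm{id}+\frac{v}{\|v\|}\arg w\Big)_\sharp\big(|w|^2\mu_0\big)+\nu.$$

The set $\{w=0\}$, which [2] removes explicitly, carries no mass of $|w|^2\mu_0$.

**Theorem 2.5 ([2, Propositions 3.14, 4.1, 4.7, 4.8]).** Let $\mu_0,\mu_1\in\mathcal M_+(\Omega)$ and let $\gamma$ be an optimal plan.

**(i)** The triple (2.5) is a constant speed geodesic between $\mu_0$ and $\mu_1$.

Assume in addition that $\mu_0\ll\mathcal L$, and write $\gamma=(\mathrm{id},T)_\sharp\sigma$.

**(ii)** One has $(v_0,\alpha_0)=(0,-2)$ $\mu_0^\perp$-a.e., and $\sigma$-a.e.

$$v_0=\frac{T-\mathrm{id}}{\|T-\mathrm{id}\|}\sqrt{\frac{u_1\circ T}{u_0}}\,\sin\|T-\mathrm{id}\|,\qquad \alpha_0=2\Big(\sqrt{\frac{u_1\circ T}{u_0}}\,\cos\|T-\mathrm{id}\|-1\Big).$$

Moreover,

$$\mathrm{HK}(\mu_0,\mu_1)^2=\int_\Omega\big(\|v_0\|^2+\tfrac14\alpha_0^2\big)\,d\mu_0+\|\mu_1^\perp\|.$$

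**(iii)** $\mathrm{Log}(\mu_0;\rho_t)=t\,\mathrm{Log}(\mu_0;\mu_1)$ for every $t\in[0,1]$.

**(iv)** $\mathrm{Exp}(\mu_0;t\,\mathrm{Log}(\mu_0;\mu_1))=\rho_t$ for every $t\in[0,1]$. In particular, $t=1$ returns $\mu_1$.

## 3. Proof of the linearization formulas

The proof rests on three lemmas, none of which requires $\mu_0\ll\mathcal L$.

### 3.1. A certificate of optimality

**Lemma 3.1.** A plan $\gamma$ with marginals (2.2) is optimal if and only if there are Borel sets $A,B\subset\Omega$, of full measure for $\mu_0$ and $\mu_1$ respectively, such that

$$k\le ab\ \text{ on }A\times B,\qquad k=ab\quad\gamma\text{-a.e.} \tag{3.1}$$

In that case $J_{\rm SM}(\gamma)=\|\mu_0\|+\|\mu_1\|-2\|\gamma\|$.

*Proof.* The negative parts of $\log a$ and $\log b$ are $\gamma$-integrable, since $s^2\log s$ is bounded below. Expanding $F$ therefore gives

$$J_{\rm SM}(\gamma)=\|\mu_0\|+\|\mu_1\|+\int\Big(2\log\frac{ab}{k}-2\Big)d\gamma. \tag{3.2}$$

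Assume (3.1). Then (3.2) gives the stated value. Let $\tilde\gamma$ be any plan of finite cost, with marginals $\tilde a^2\mu_0$ and $\tilde b^2\mu_1$. One has $0<k\le ab$ $\tilde\gamma$-a.e., so $\log s\ge1-1/s$ yields

$$\int\Big(2\log\frac{\tilde a\tilde b}{k}-2\Big)d\tilde\gamma\ \ge\ -\int\Big(\frac{a^2}{\tilde a^2}+\frac{b^2}{\tilde b^2}\Big)d\tilde\gamma\ \ge\ -2\|\gamma\|.$$

By (3.2) for $\tilde\gamma$, the plan $\gamma$ is optimal.

Conversely, let $\gamma$ be optimal. We perturb it by

$$\eta=\pm\gamma\llcorner S\quad(S\text{ Borel})\qquad\text{or}\qquad \eta=k\cdot(\mu_0\otimes\mu_1)\llcorner\{ab<k\}.$$

Then $\gamma+\eta$ is a plan of finite cost. In the first case it is at most $2\gamma$. In the second, $\eta$ has bounded marginal densities and $k\log k$ is bounded. Since $F$ is convex with $F'=\log$, monotone convergence of its difference quotients gives

$$0\le\lim_{\varepsilon\downarrow0}\frac{J_{\rm SM}(\gamma+\varepsilon\eta)-J_{\rm SM}(\gamma)}{\varepsilon}=2\int\log\frac{ab}{k}\,d\eta,$$

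where the integral lies a priori in $[-\infty,\infty)$. The first choice of $\eta$ shows that $k=ab$ $\gamma$-a.e. For the second the integrand is negative, so $\eta=0$. Thus $k\le ab$ holds $\mu_0\otimes\mu_1$-a.e.

Let $K_0,K_1\subset\Omega\times[0,\infty)$ be the supports of $(\mathrm{id},a)_\sharp\mu_0$ and $(\mathrm{id},b)_\sharp\mu_1$. The open set $\{(x,r,y,s):k(x,y)>rs\}$ is null for the product of these measures, so it does not meet $K_0\times K_1$. Take $A:=\{x:(x,a(x))\in K_0\}$ and $B:=\{y:(y,b(y))\in K_1\}$. ∎

From now on, fix an optimal plan $\gamma$ and such sets $A,B$. For $\lambda$-a.e. particle $(x,y)$ we have $x\in A$ and

$$\operatorname{Re}z=a(x)^2,\qquad q\,k(x',y)\le a(x)\,a(x')\quad\text{for all }x'\in A. \tag{3.3}$$

If $a(x)>0$, this is (3.1) multiplied by $q=a(x)/b(y)$. If $a(x)=0$, all terms vanish.

### 3.2. The certificate along the curve

For $t\in[0,1)$ define

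$$a_t:=\sqrt{1-t+ta^2},\qquad b_t(y):=\sup_{x'\in A}\frac{k(x',y)}{a_t(x')}\quad(y\in\mathbb R^d). \tag{3.4}$$

Since $a_t\ge\sqrt{1-t}$, the function $b_t$ is bounded and Lipschitz.

**Lemma 3.2 (Intermediate plans).** For $t\in[0,1)$,

$$b_t(X_t)=\frac{a_t(x)}{q_t}>0\quad\lambda\text{-a.e.},\qquad b_t=0\quad\mu_1^\perp\text{-a.e.} \tag{3.5}$$

The plan $\gamma_t:=(\mathrm P_0,X_t)_\sharp(a_t(x)^2\lambda)$ has marginals $a_t^2\mu_0$ and $b_t^2\rho_t$, and it is optimal for $(\mu_0,\rho_t)$.

*Proof.* Fix a particle satisfying (3.3). We claim that $q_t\,k(x',X_t)\le a_t(x)\,a_t(x')$ for all $x'\in A$. We may assume that $\beta:=\|x'-X_t\|<\pi/2$, since otherwise the left side is zero. Then $\|x'-y\|\le\beta+\theta-\theta_t<\pi$. Multiplying $z_t=1-t+tz$ by $e^{i(\beta-\theta_t)}$ and taking real parts, we find

$$\begin{aligned}q_t\cos\beta&=(1-t)\cos(\beta-\theta_t)+tq\cos(\beta+\theta-\theta_t)\\&\le1-t+tq\,k(x',y)\\&\le1-t+t\,a(x)a(x')\ \le\ a_t(x)\,a_t(x').\end{aligned} \tag{3.6}$$

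The three inequalities use the monotonicity of the cosine on $[0,\pi]$, then (3.3), then Cauchy–Schwarz. This proves the claim. At $x'=x$ it holds with equality, because $q_t\cos\theta_t=\operatorname{Re}z_t=a_t(x)^2>0$. The first half of (3.5) follows. For the second half, note that if $y\in B$ and $b(y)=0$, then $k(\cdot,y)$ vanishes on $A$ by (3.1).

By (2.3), the first marginal of $\gamma_t$ is $a_t^2\mu_0$. By (3.5), $b_t^2\rho_t=X_{t\sharp}(a_t(x)^2\lambda)$, which is the second marginal. Finally, $k\le a_tb_t$ on $A\times\Omega$ by (3.4), and the case $x'=x$ gives equality $\gamma_t$-a.e. Lemma 3.1 shows that $\gamma_t$ is optimal. ∎

### 3.3. The action of the curve

**Lemma 3.3.** The triple (2.5) belongs to $\mathcal{CES}(\mu_0,\mu_1)$, and

$$J_{\rm HK}(\rho,\omega,\zeta)\le E:=\int|z-1|^2\,d\lambda+\|\mu_1^\perp\|=J_{\rm SM}(\gamma).$$

*Proof.* By (3.3), $|z-1|^2=1+q^2-2a^2$. Hence (2.3) and Lemma 3.1 give $E=\|\mu_0\|+\|\mu_1\|-2\|\gamma\|=J_{\rm SM}(\gamma)$.

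Differentiating (2.4) yields

$$\dot q_t+iq_t\dot\theta_t=(z-1)e^{-i\theta_t},\qquad\text{so}\qquad \dot q_t^2+q_t^2\|\dot X_t\|^2=|z-1|^2. \tag{3.7}$$

Thus $q_t$, $|\dot q_t|$ and $q_t\|\dot X_t\|$ are bounded by $1+q\in L^2(\lambda)$. We may therefore integrate $\frac{d}{dt}[q_t^2\chi(t,X_t)]$ against $dt\otimes\lambda$ and $\frac d{dt}[t^2\chi(t,\cdot)]$ against $dt\otimes\mu_1^\perp$. The sum of the two resulting identities is (2.1).

For bounded Borel $(f,g):[0,1]\times\Omega\to\mathbb R^d\times\mathbb R$ and each $t$, Cauchy–Schwarz and (3.7) give

$$\begin{aligned}\int f\cdot d\omega_t+\tfrac12\int g\,d\zeta_t&=\int q_t\big[f(t,X_t)\cdot q_t\dot X_t+g(t,X_t)\,\dot q_t\big]d\lambda+\int t\,g\,d\mu_1^\perp\\&\le\sqrt E\;\|(f,g)(t,\cdot)\|_{L^2(\rho_t)}.\end{aligned}$$

The integral over $t$ is at most $\sqrt E\,\|(f,g)\|_{L^2(\rho)}$. By the Riesz representation theorem, $(\omega,\zeta/2)$ has a density in $L^2(\rho)$ of norm at most $\sqrt E$. ∎

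### 3.4. Proof of Theorem 2.5

**(i)** Lemma 3.3 and Proposition 2.3(a) give

$$\mathrm{HK}(\mu_0,\mu_1)^2\le J_{\rm HK}(\rho,\omega,\zeta)\le E=J_{\rm SM}(\gamma)\le\mathrm{HK}(\mu_0,\mu_1)^2.$$

**(ii)** Choose $T=\mathrm{id}$ on the $\sigma$-null set $\{a=0\}$. Then $\lambda=(\mathrm{id},T)_\sharp\mu_0$, so all particle quantities are functions of $x$. At $t=0$, (3.7) reads $\dot q_0+i\dot\theta_0=z-1$. Hence, by (2.5),

$$\mathrm{Log}(\mu_0;\mu_1)=\Big(n\operatorname{Im}(z-1),\ 2\operatorname{Re}(z-1),\ \sqrt{\mu_1^\perp}\Big). \tag{3.8}$$

These are the stated formulas, since $q^2=(u_1\circ T)/u_0$ $\sigma$-a.e. and $z=0$ $\mu_0^\perp$-a.e. Also $\|v_0\|^2+\frac14\alpha_0^2=|z-1|^2$, so the distance formula is the identity $\mathrm{HK}(\mu_0,\mu_1)^2=E$.

**(iii)** The case $t=1$ is trivial. For $t<1$, Lemma 3.2 and Proposition 2.3(b) show that $\gamma_t=(\mathrm{id},X_t)_\sharp(a_t^2\mu_0)$ is the unique optimal plan for $(\mu_0,\rho_t)$. It moves $x$ by $\theta_tn$. By (3.5), its factor $q$ is $a_t/b_t(X_t)=q_t$, and the singular part of its target is $\rho_t\llcorner\{b_t=0\}=t^2\mu_1^\perp$. So $\mathrm{Log}(\mu_0;\rho_t)$ is given by (3.8) with $z_t$ in place of $z$ and $t^2\mu_1^\perp$ in place of $\mu_1^\perp$. The claim follows from $z_t-1=t(z-1)$.

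**(iv)** By (3.8), the function $w$ associated with $t\,\mathrm{Log}(\mu_0;\mu_1)$ is $1+t(z-1)=z_t$. The map in Definition 2.4 is therefore $X_t$, and the exponential equals $X_{t\sharp}(q_t^2\mu_0)+t^2\mu_1^\perp=\rho_t$. ∎

## 4. Transport maps and the lower bound on the action

It remains to prove Proposition 2.3. From Section 3 we use only Lemma 3.1 and the notation (3.4).

### 4.1. Uniqueness and Monge structure

*Proof of Proposition 2.3(b).* For $j\ge1$ and $x\in\mathbb R^d$ let

$$f_j(x):=\sup\{k(x,y)/b(y):y\in B,\ b(y)\ge1/j\}.$$

Then $f_j\le a$ on $A$. Each $f_j$ is Lipschitz, hence differentiable $\mu_0$-a.e. by Rademacher's theorem.

Let $\tilde\gamma$ be any optimal plan. By strict convexity of $F$ it has the same marginals as $\gamma$. By Lemma 3.1, $\tilde\gamma$-a.e. $(x,y)$ lies in $A\times B$ and satisfies $k(x,y)=a(x)b(y)>0$. For $j\ge1/b(y)$, the function $k(\cdot,y)/b(y)$ then touches $f_j$ from below at $x$. Hence, $\tilde\gamma$-a.e.,

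$$\lim_{j\to\infty}\frac{\nabla f_j(x)}{a(x)}=\nabla_x\log k(x,y)=\tan(\|y-x\|)\,\frac{y-x}{\|y-x\|}.$$

The map $h\mapsto\tan(\|h\|)\,h/\|h\|$ is a homeomorphism from $\{\|h\|<\pi/2\}$ onto $\mathbb R^d$. So this equation determines $y=T(x)$ for a Borel map $T$ that does not depend on $\tilde\gamma$. We set $T(x):=x$ wherever it does not define a point of $\Omega$. Thus $\tilde\gamma=(\mathrm{id},T)_\sharp(a^2\mu_0)$. ∎

### 4.2. The static cost bounds the action

*Proof of Proposition 2.3(a).* We test the continuity equation with a smoothed version of

$$\phi(t,y):=\frac{1-b_t(y)^2}{t},\qquad (t,y)\in(0,1)\times\mathbb R^d.$$

For $x\in A$ we have $b_t(x)\ge1/a_t(x)$, so $\phi(t,x)\le(a(x)^2-1)/a_t(x)^2\le a(x)^2-1$. On $A\times B$ we have $k\le1-t+t\,ab\le a_t\sqrt{1-t+tb^2}$, so $b_t^2\le1-t+tb^2$ on $B$. Therefore, for every $t\in(0,1)$,

$$\phi(t,\cdot)\le a^2-1\ \text{ on }A,\qquad\phi(t,\cdot)\ge1-b^2\ \text{ on }B. \tag{4.1}$$

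Let $K$ be the closure of $\{(x,a(x)):x\in A\}\cup(\Omega\times\{\infty\})$ in the compact space $\Omega\times[0,\infty]$. Then $\phi$ is the pointwise minimum, over $(x,r)\in K$, of the $C^1$ functions

$$\psi(t,y):=\frac{1-p}{t},\qquad p:=\frac{k(x,y)^2}{s},\qquad s:=1-t+tr^2,$$

with $1/\infty=0$. From $t\,\partial_ts=s-1$ and $\|\nabla k^2\|^2=4k^2(1-k^2)$ we obtain

$$t^2\partial_t\psi=-1+2p-\frac ps,\qquad\frac{t^2}4\|\nabla\psi\|^2=\frac ps-p^2,\qquad t^2\psi^2=(1-p)^2.$$

Adding these gives

$$\partial_t\psi+\tfrac14\|\nabla\psi\|^2+\psi^2=0. \tag{4.2}$$

Since $0\le p\le1/s\le1/(1-t)$, the functions $\psi$ are locally equi-Lipschitz, so $\phi$ is locally Lipschitz. Wherever $\phi$ is differentiable, it shares its value and derivative with a minimizing $\psi$. Hence $\phi$ solves (4.2) almost everywhere.

Fix $\varepsilon\in(0,\frac12)$ and let $\ell:=1-2\varepsilon$. The function $\ell\,\phi(\varepsilon+\ell t,y)$ is Lipschitz and solves (4.2) a.e. on a slightly larger strip than $[0,1]\times\mathbb R^d$. By Jensen's inequality, every sufficiently fine mollification $\chi$ of it satisfies $\partial_t\chi+\frac14\|\nabla\chi\|^2+\chi^2\le0$ on $[0,1]\times\Omega$.

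Now take any triple $(\tilde\rho,v\tilde\rho,\alpha\tilde\rho)\in\mathcal{CES}(\mu_0,\mu_1)$ of finite action $J$. We have $\nabla\chi\cdot v\le\frac14\|\nabla\chi\|^2+\|v\|^2$ and $\chi\alpha\le\chi^2+\frac14\alpha^2$. So (2.1) gives

$$\int\chi(1,\cdot)\,d\mu_1-\int\chi(0,\cdot)\,d\mu_0=\int(\partial_t\chi+\nabla\chi\cdot v+\chi\alpha)\,d\tilde\rho\le J.$$

The mollifications converge uniformly. With (4.1) and Lemma 3.1 we conclude that

$$J\ge\ell\Big(\int(1-b^2)\,d\mu_1+\int(1-a^2)\,d\mu_0\Big)=\ell\,J_{\rm SM}(\gamma).$$

Let $\varepsilon\to0$. ∎

## 5. Conclusion and outlook

The linearization formulas follow from the inequality $k\le ab$ and from its persistence when $a^2$ is replaced by $1-t+ta^2$. Annihilation and creation correspond to the zero sets of $a$ and $b$, so the threshold distance $\pi/2$ needs no separate analysis.

The estimate (3.6) uses only the triangle inequality in $\Omega$ and the fact that $X_t$ lies on a shortest path from $x$ to $y$. It is therefore available in any geodesic base space, and may also be useful in the manifold setting of [11].
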